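# A One-Inequality RIP Analysis of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maleh proved that Orthogonal Matching Pursuit (OMP) recovers every $T$-sparse signal in $T$ iterations when the restricted isometry number of the measurement matrix satisfies $\delta_{T+1}<1/(1+\sqrt T)$. We give a simpler proof, which reads off one coordinate of one inequality for the inverse Gram matrix. The proof is self-contained and holds over the complex numbers. It needs only the sharp condition $\delta_{T+1}<1/\sqrt{T+1}$, which Mo obtained by a longer argument. The same inequality yields Maleh's error bound for non-sparse signals and noisy measurements, with a smaller constant, and it carries over to K-fold Orthogonal Matching Pursuit (KOMP).

## 1. Introduction

Orthogonal Matching Pursuit [10] looks for a sparse solution $x$ of an under-determined system

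$$y=\Phi x \tag{1.1}$$

by collecting columns of $\Phi$, called atoms, one at a time. Each iteration takes the atom most correlated with the current residual and then refits $y$ by least squares. Early guarantees for this procedure were based on coherence [11]. Davenport and Wakin [3] showed that a restricted isometry property (RIP) of order $T+1$ suffices for $T$-sparse signals, and the main theorem of Maleh [6, Theorem 1] relaxed their condition to $\delta_{T+1}<1/(1+\sqrt T)$.

The shortest earlier proofs of this theorem known to us are Maleh's and that of Mo and Shen [8]. Both make two separate RIP estimates. The first bounds the best correlation with a correct atom from below. The second, quoted from the literature, bounds the correlation with each incorrect atom from above. Comparing the two loses a little, and Mo [7] removed the loss by means of a quadratic identity with a specially chosen parameter.

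We show that one estimate suffices and loses nothing. The earlier proofs estimate the correlations in terms of the coefficients of the residual. We go in the opposite direction. The inverse of a nearly isometric Gram matrix is, after rescaling, nearly isometric with the *same* constant. A zero coefficient therefore cannot sit in the position of the largest correlation.

Section 2 fixes notation and reviews the known conditions. Section 3 proves the main theorem and then treats noise. Section 4 applies the argument to KOMP. Lemma 1 and the proof of Theorem 1 together form the entire proof of the main theorem.

## 2. Preliminaries

Let $\Phi\in\mathbb C^{M\times N}$ have columns $\phi_1,\dots,\phi_N$, which need not be normalized, and let $1\le T<N$. A signal is $T$-sparse if at most $T$ of its entries are non-zero. For an index set $S$, we write $\Phi_S$ for the corresponding column submatrix, and we identify signals supported in $S$ with vectors in $\mathbb C^S$. The signal $x_T$ keeps $T$ entries of $x$ of largest magnitude and is zero elsewhere.

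**Definition 1:** The restricted isometry number $\delta_s$ of $\Phi$ is the least $\delta\ge0$ for which every $s$-sparse $v$ obeys

$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2. \tag{2.1}$$

In terms of Gram matrices, this says that

$$1-\delta_s\le \text{Eigenvalues}(\Phi_S^*\Phi_S)\le1+\delta_s\qquad\text{whenever } |S|\le s. \tag{2.2}$$

In particular, any $s$ atoms are linearly independent when $\delta_s<1$. The algorithm is given in Table I. Ties may be broken arbitrarily.

| TABLE I: ORTHOGONAL MATCHING PURSUIT |
|---|
| **INPUTS:** Measurements $y$, matrix $\Phi$, number of iterations $T$. |
| **OUTPUT:** The estimate $\tilde x=a_T$. |
| **PROCEDURE:** Start from $\Lambda_0=\emptyset$, $a_0=0$, $r_0=y$. For $t=1,\dots,T$: |
| 1. Choose $\lambda_t\notin\Lambda_{t-1}$ maximizing $\lvert\phi_{\lambda_t}^*r_{t-1}\rvert$, and put $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$. |
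| 2. Let $a_t$ minimize $\lVert y-\Phi a\rVert_2$ among signals $a$ supported in $\Lambda_t$. |
| 3. Put $r_t=y-\Phi a_t$. |

Under each of our hypotheses the selected atoms are independent, so $a_t$ is unique. By step 2, $\|r_t\|_2$ is non-increasing and $r_t$ is orthogonal to the atoms already selected. Hence $\lambda_t$ maximizes the correlation over *all* indices. Allowing old indices in step 1, as in [6], makes no difference to the output: an old index can win only if $\Phi^*r_{t-1}=0$, and from then on the estimate stays fixed. KOMP is the same procedure, except that step 1 takes the $K$ new indices with the largest correlations.

For exact recovery in $T$ iterations, Davenport and Wakin [3] required $\delta_{T+1}<1/(3\sqrt T)$, and Liu and Temlyakov [5] replaced the $3$ by $1+\sqrt2$. Maleh's condition

$$\delta_{T+1}<\frac1{1+\sqrt T} \tag{2.3}$$

was also obtained by Mo and Shen [8] and by Wang and Shim [12]. Chang and Wu [1] raised the threshold to $(\sqrt{4T+1}-1)/(2T)$ for normalized atoms. Finally, Mo [7], working with real matrices, reached

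$$\delta_{T+1}<\frac1{\sqrt{T+1}}. \tag{2.4}$$

This is best possible, since OMP can fail when equality holds [7], [15]. Mo's method was later extended to support recovery in noise [14]. Because $\sqrt{T+1}<1+\sqrt T$, condition (2.3) implies (2.4), so we work with (2.4).

## 3. Regular Orthogonal Matching Pursuit

We start with two lemmas. The first is the inequality of the title. The second, due to Needell and Tropp [9], is needed only for non-sparse signals.

**Lemma 1:** Suppose that $|S|\le s$ and $\delta=\delta_s<1$. If $c\in\mathbb C^S$ and $g=\Phi_S^*\Phi_Sc$, then

$$\|g-(1-\delta^2)c\|_2\le\delta\|g\|_2. \tag{3.1}$$

*Proof.* The eigenvalues of $G=\Phi_S^*\Phi_S$ lie in $[1-\delta,1+\delta]$, and hence so do those of $(1-\delta)(1+\delta)G^{-1}$. The Hermitian matrix $I-(1-\delta^2)G^{-1}$ therefore has norm at most $\delta$. Apply it to $g$. □

**Lemma 2:** Every $v\in\mathbb C^N$ satisfies

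$$\|\Phi v\|_2\le\sqrt{1+\delta_T}\left(\|v\|_2+\frac{\|v\|_1}{\sqrt T}\right). \tag{3.2}$$

*Proof.* Split $v$ into blocks $v^{1},v^{2},\dots$ of $T$ entries, the last possibly shorter, in order of decreasing magnitude. Each entry of $v^{k+1}$ has magnitude at most $\|v^k\|_1/T$, so $\|v^{k+1}\|_2\le\|v^k\|_1/\sqrt T$. Now sum the bounds $\|\Phi v^k\|_2\le\sqrt{1+\delta_T}\,\|v^k\|_2$. □

The main theorem follows from Lemma 1 alone.

**Theorem 1:** If $\delta_{T+1}<1/\sqrt{T+1}$, and in particular if $\delta_{T+1}<1/(1+\sqrt T)$, then OMP recovers every $T$-sparse $x\in\mathbb C^N$ from $y=\Phi x$ in $T$ iterations.

*Proof.* Let $\delta=\delta_{T+1}$ and $\Lambda=\operatorname{supp}(x)$. It suffices to show that $\Lambda\subseteq\Lambda_T$, for then the final least squares step returns $x$. This is clear if all $T$ selected indices lie in $\Lambda$.

Otherwise, let $j=\lambda_{t+1}$ be the first that does not, and put $S=\Lambda\cup\{j\}$. Then $c=x-a_t$ is supported in $\Lambda$, so $c_j=0$. By the greedy rule, $g=\Phi_S^*\Phi_Sc=\Phi_S^*r_t$ has an entry of largest magnitude at $j$. Coordinate $j$ of (3.1) gives

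$$|g_j|\le\delta\|g\|_2\le\delta\sqrt{T+1}\,|g_j|. \tag{3.3}$$

Since $\delta\sqrt{T+1}<1$, we get $g=0$ and hence $c=0$. So $x=a_t$, and again $\Lambda\subseteq\Lambda_T$. □

The proof uses neither a lower bound on the correlations with correct atoms nor a near-orthogonality lemma for disjoint supports. These are the two ingredients of [6] and [8]. Mo's proof of the sharp condition retains the first ingredient. It then expands $\|\Phi c+\tau\phi_j\|_2^2-\|\tau^2\Phi c-\tau\phi_j\|_2^2$ for normalized $c$ and $\tau=\pm(\sqrt{T+1}-1)/\sqrt T$, and applies the RIP to both terms. In (3.3) the sharp constant appears simply because $g$ has at most $T+1$ entries.

As a matrix inequality, Lemma 1 is classical. Squaring it gives $\|g\|_2^2+(1-\delta^2)\|c\|_2^2\le2c^*g$, the Diaz–Metcalf strengthening of Kantorovich's inequality [4]. Chang and Wu [1] used a related angle inequality for OMP, but within the two-estimate scheme. An inverse Gram matrix also occurs in Tropp's exact recovery condition [11], taken on $\Lambda$ rather than on $\Lambda\cup\{j\}$. To our knowledge, the deduction (3.3) is new.

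For general signals and noisy measurements, the coefficient $c_j$ is small instead of zero, and the same coordinate of (3.1) gives an error bound. We follow Maleh [6] in passing from an intermediate residual to the final error.

**Theorem 2:** Suppose that $\delta=\delta_{T+1}<\alpha=1/\sqrt{T+1}$ and $\delta_{2T}<1$. For any $x\in\mathbb C^N$ and $y=\Phi x+w$, the output of OMP after $T$ iterations satisfies

$$\|x-\tilde x\|_2\le(1+C)\|x-x_T\|_2+\frac{C}{\sqrt T}\|x-x_T\|_1+C\|w\|_2, \tag{3.4}$$

where

$$C=\sqrt{\frac{1+\delta_T}{1-\delta_{2T}}}\,(1+D),\qquad D=\frac{1+\delta}{\alpha-\delta}. \tag{3.5}$$

*Proof.* Let $\Lambda=\operatorname{supp}(x_T)$ and $e=y-\Phi x_T$. Note that $D\ge1$. We first show that

$$\|r_T\|_2\le D\|e\|_2. \tag{3.6}$$

If all selected indices lie in $\Lambda$, then $\Lambda_T=\Lambda$ and $\|r_T\|_2\le\|e\|_2$. Otherwise, let $j=\lambda_{t+1}$ be the first that does not. Put $S=\Lambda\cup\{j\}$, let $P$ be the orthogonal projection onto the range of $\Phi_S$, and write $Pe=\Phi_Su$. Since $r_t=\Phi(x_T-a_t)+e$, we have

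$$(I-P)r_t=(I-P)e,\qquad Pr_t=\Phi_Sc\quad\text{with}\quad c=x_T-a_t+u. \tag{3.7}$$

Here $c_j=u_j$, and $g=\Phi_S^*\Phi_Sc=\Phi_S^*r_t$ has an entry of largest magnitude at $j$. Coordinate $j$ of (3.1) gives

$$\alpha\|g\|_2\le|g_j|\le\delta\|g\|_2+(1-\delta^2)\|u\|_2. \tag{3.8}$$

By (2.2), we have $\|Pr_t\|_2^2=g^*(\Phi_S^*\Phi_S)^{-1}g\le\|g\|_2^2/(1-\delta)$ and $\|u\|_2^2\le\|Pe\|_2^2/(1-\delta)$. Thus (3.8) yields $\|Pr_t\|_2\le D\|Pe\|_2$. Pythagoras' theorem and (3.7) now give $\|r_t\|_2\le D\|e\|_2$. The residual norm does not increase, so (3.6) follows.

The signal $x_T-\tilde x$ is $2T$-sparse and $\Phi(x_T-\tilde x)=r_T-e$. Therefore

$$\|x-\tilde x\|_2\le\|x-x_T\|_2+\frac{1+D}{\sqrt{1-\delta_{2T}}}\,\|e\|_2. \tag{3.9}$$

Finally, $e=\Phi(x-x_T)+w$, and Lemma 2 turns (3.9) into (3.4). □

This recovers [6, Theorem 2], including its explicit constant. That constant also presupposes $\delta_{2T}<1$. It has the form (3.5), with $1+D$ replaced by a quantity that is at least $2+1/(\beta-\delta)$, where $\delta<\beta=1/(1+\sqrt T)$. Since $1/\beta-1/\alpha\ge1/2$, we have

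$$\alpha-\beta\ge\beta^2/2\ge\delta(\beta-\delta),$$

which rearranges to $D\le1/(\beta-\delta)$. So the constant in (3.5) is the smaller one.

## 4. K-fold Orthogonal Matching Pursuit

When $K$ atoms are selected at once, we read $K$ coordinates of (3.1). Assume that $N>KT$, and put $\alpha_K=1/\sqrt{T/K+1}$. For real matrices, the next theorem is due to Chen and Ge [2] and to Wen, Zhou, Li and Tang [13].

**Theorem 3:** If $\delta=\delta_{KT+1}<\alpha_K$, then KOMP recovers every $T$-sparse $x\in\mathbb C^N$ from $y=\Phi x$ in $T$ iterations.

*Proof.* Let $\Lambda=\operatorname{supp}(x)$. Again it suffices to show that $\Lambda\subseteq\Lambda_T$, which is clear if every iteration selects an index of $\Lambda$. Otherwise, let $t+1$ be the first iteration that does not, let $L$ be the set it selects, and put $S=\Lambda\cup\Lambda_t\cup L$. As $t\le T-1$,

$$|S|\le T+(K-1)t+K\le KT+1. \tag{4.1}$$

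The vector $g=\Phi_S^*r_t$ vanishes on $\Lambda_t$. Each of its at most $T$ entries on $\Lambda\setminus\Lambda_t$ is no larger in magnitude than any entry of its restriction $g_L$ to $L$. Hence

$$\alpha_K\|g\|_2\le\|g_L\|_2. \tag{4.2}$$

Since $c=x-a_t$ vanishes on $L$, Lemma 1 gives $\|g_L\|_2\le\delta\|g\|_2$. Thus $g=0$, so $x=a_t$ and $\Lambda\subseteq\Lambda_T$. □

The error bound extends in the same way.

**Theorem 4:** Suppose that $\delta=\delta_{KT+1}<\alpha_K$ and $\delta_{(K+1)T}<1$. For any $x\in\mathbb C^N$ and $y=\Phi x+w$, the output of KOMP after $T$ iterations satisfies (3.4) with

$$C=\sqrt{\frac{1+\delta_T}{1-\delta_{(K+1)T}}}\,(1+D),\qquad D=\frac{1+\delta}{\alpha_K-\delta}. \tag{4.3}$$

*Proof.* Let $\Lambda=\operatorname{supp}(x_T)$ and $e=y-\Phi x_T$. If every iteration selects an index of $\Lambda$, then $\|r_T\|_2\le\|e\|_2$. Otherwise, choose $t$, $L$ and $S$ as in the proof of Theorem 3, so that (4.1) and (4.2) hold. Define $P$, $u$ and $c$ as in (3.7). Then $c_L=u_L$, and Lemma 1 gives

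$$\alpha_K\|g\|_2\le\|g_L\|_2\le\delta\|g\|_2+(1-\delta^2)\|u\|_2. \tag{4.4}$$

This replaces (3.8). The rest of the proof of Theorem 2 applies unchanged, except that $x_T-\tilde x$ is now $(K+1)T$-sparse. □

Theorems 3 and 4 are counterparts of the KOMP statements in [6], under a different hypothesis. The condition there involves the orders $T+(K-2)t+K$ for $1\le t\le T$, and we do not claim those statements as written. For $K=T=1$ that condition reads $\delta_1<1/2$, which allows two identical atoms and so cannot ensure recovery.

## 5. Conclusion

The interval $[1-\delta,1+\delta]$ is preserved by the map $\lambda\mapsto(1-\delta^2)/\lambda$. Consequently, an incorrect atom carries at most a fraction $\delta^2$ of the correlation energy on $\Lambda\cup\{j\}$, while the greedy choice carries at least a fraction $1/(T+1)$. This proves Maleh's theorem in Mo's sharp form. The recovery thresholds for OMP and KOMP were known. Our contribution is to derive them, together with the corresponding error bounds, from this one observation.
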